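\documentclass[onecolumn,10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\BICM}{\mathrm{BICM}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{The Capacity of Bit Interleaved Coded Modulation under Sum-Product Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common receiver for bit interleaved coded modulation (BICM) computes one log-likelihood ratio (LLR) per code bit and runs the binary sum-product algorithm, with no feedback to the demapper. We determine its capacity over a memoryless channel with binary dither, when the parity-check matrix and the order of its columns may be chosen freely. The demapper is arbitrary, provided that its outputs have finite sixteenth moments and that some bit level is noisy and positively correlated with its bit. The capacity equals the mutual information between the whole label and the whole vector of decoder inputs. For Gray-mapped square QAM of at least 16 points with exact LLRs, over the Gaussian channel or the Rayleigh fading channel with receiver state information, this is the full coded modulation capacity. It is therefore strictly larger than the BICM capacity at every SNR. The matrices have bounded row and column weights and no punctured bits, and $O(\log n)$ iterations suffice. They rely on redundant and weight-one rows and on exact arithmetic, and their constants are far too large for practical use.
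\end{abstract}

\section{Introduction}

In bit interleaved coded modulation (BICM) \cite{Zehavi,Caire}, groups of $L$ code bits select the channel symbols, and the receiver reduces each channel output to $L$ bit metrics before it calls a binary decoder. The rate associated with this arrangement is the BICM capacity $\bC^{\BICM}(W)=\sum_j I(B_j;Y)$. In general it is below the coded modulation capacity $\bC(W)=I(B_1,\dots,B_L;Y)$. For large Gray-mapped QAM constellations at low SNR the gap approaches $1.25$ dB \cite{Wideband}.

Caire et al.\ \cite{Caire} derived $\bC^{\BICM}$ for an ideal, infinitely long interleaver. Martinez et al.\ \cite{Martinez} showed that it is achievable without that assumption, as the generalized mutual information (GMI) of a mismatched maximum-metric decoder. Ingber and Feder \cite{IF} pointed out that neither analysis supplies a converse for finite interleavers. They proved one for their parallel BICM (PBICM) scheme, in which every decoder sees just one bit of each symbol. Their argument does not cover a codeword that occupies several bits of the same symbol. The largest rate of a bit-wise receiver in that situation has remained unknown, see \cite[Remark 1]{Alvarado}.

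Three lines of work are relevant to this question.
\begin{itemize}
\item Structured codes can exceed the GMI under a mismatched maximum-metric rule \cite{Lapidoth,Scarlett}. Ivanov et al.\ \cite{Ivanov} showed this for max-log metrics, at rates that do not exceed $\bC^{\BICM}$. Alsan and Telatar \cite{Alsan} gave a binary example in which a mismatched successive cancellation decoder attains the matched capacity.
\item Low-density parity-check (LDPC) codes attain the capacity of binary symmetric-output channels under sum-product decoding \cite{KRU}. In combination with PBICM they attain $\bC^{\BICM}$. We know of no higher rate that has been proven for this decoder with Gray-mapped QAM.
\item Higher rates are available if the receiver is changed, by multistage decoding \cite{Wachsmann}, iterative demapping \cite{LiRitcey} or nonbinary decoding \cite{Bennatan}. The closest work to ours is that of Studer \cite{Studer}. It keeps the binary update rules and a single demapping pass, and recovers part of the gap by letting the demapper output additional metrics for pairs of bits.
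\end{itemize}

In this paper we answer the question for the sum-product decoder. The demapper, the update rules and the flooding schedule are all fixed, and only the parity-check matrix is designed. We keep the binary dither of \cite{Hou,IF} and use no interleaver. Our results are the following.
\begin{itemize}
\item With redundant rows and a small fraction of known bits, the sum-product algorithm can be made to follow a time-varying recursion that decodes according to the joint statistics of the bit levels (Theorem \ref{thm:equiv}).
\item For every regular demapper (Definition \ref{def:regular}, a moment and nondegeneracy condition), the capacity of BICM under sum-product decoding equals the Shannon capacity of the channel from the label to the $L$ decoder inputs. It is approached with bounded row and column weights, and the converse holds for every interleaver (Theorem \ref{thm:cap}).
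\item For Gray-mapped square QAM with at least 16 points and exact LLRs, this capacity equals $\bC(W)$ and exceeds $\bC^{\BICM}(W)$, on the additive white Gaussian noise (AWGN) channel and on the Rayleigh channel with receiver state information. On the AWGN channel the same is true for max-log LLRs (Theorem \ref{thm:qam}).
\end{itemize}
These are existence results, and they do not determine the capacity of the maximum-metric decoder.

Several ingredients of the proof are classical. The overall structure is a concatenation \cite{Forney} with an outer expander code \cite{SS}. Expansion was applied to message passing in \cite{BM}, and our lower bounds on messages are related to the tree recursions of \cite{ADS}. Decoding from all the dual codewords goes back to \cite{HR}, and redundant rows are a known means of improving iterative decoding \cite{SV}. The approximation behind Theorem \ref{thm:equiv} is a mean-field limit, in which the reaction term of \cite{TAP} is made negligible.

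Section \ref{sec:model} specifies the receiver. Section \ref{sec:scheme} constructs the matrices, and Section \ref{sec:it} proves the capacity theorem. Section \ref{sec:ex} evaluates the capacity for specific channels, and Section \ref{sec:disc} discusses the limits of the result.

\section{The BICM Communication Model}\label{sec:model}

Notation: rates are in bits per channel use, and $\log$ has base 2. A binary vector $h$ is identified with its support, and $x^h=\prod_{v\in h}x_v$. We write $\partial_v$ for $\partial/\partial x_v$, and $a^+=\max\{a,0\}$. The functions $|\cdot|$, $\tanh$ and $\sgn\in\{-1,0,1\}$ act on vectors entrywise. The $\ell_p$ norm of a vector is $\|\cdot\|_p$, and the $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$.

\subsection{Channel model}

Let $W$ be a memoryless channel whose $2^L$ inputs are labeled by a bijective mapper $\mu$. Let $B$ be uniform on $\{0,1\}^L$, and let $Y$ be the output for the input $\mu(B)$. Then $\bC(W)=I(B;Y)$ and $\bC^{\BICM}(W)=\sum_jI(B_j;Y)$.

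A \emph{demapper} is a list of measurable real functions $\Lambda_1(y),\dots,\Lambda_L(y)$. The exact demapper is
\begin{equation}\label{eq:llr}
\Lambda_j(y)=\ln\frac{\Pr(B_j=0\mid Y=y)}{\Pr(B_j=1\mid Y=y)}.
\end{equation}
Define $Z_j=(-1)^{B_j}\Lambda_j(Y)$ and $Z=(Z_1,\dots,Z_L)$.

\begin{defn}\label{def:regular}
A demapper is \emph{regular} if $\EE|Z_j|^{16}<\infty$ for all $j$, and some level $j$ has $\EE Z_j>0$ and $\Pr(Z_j<0)>0$. We number the levels so that this holds for $j=1$.
\end{defn}

For the exact demapper the second requirement follows from the first whenever $\bC^{\BICM}(W)>0$. A regular demapper is fixed throughout Sections \ref{sec:scheme} and \ref{sec:it}.

\subsection{Encoding and decoding}

The code is the null space of a binary matrix $\bH$ with $nL$ columns. Its rows need not be linearly independent. Every code bit is transmitted. Each group $b$ of $L$ consecutive code bits is added to an independent uniform dither $D\in\{0,1\}^L$, and $\mu(b\oplus D)$ is sent. A fixed interleaver would only permute the columns of $\bH$.

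The decoder receives the values $(-1)^{D_j}\Lambda_j(Y)$ and nothing else. Its input at bit $v$ is therefore $(-1)^{b_v}z_v$, where the vector $z$ consists of $n$ independent copies of $Z$ and is independent of the codeword.

Let $c$ range over the rows of $\bH$. On the input $z$, the sum-product decoder starts from $m^0_{c\to v}=0$ and computes, for $t=1,2,\dots$,
\begin{equation}\label{eq:spa}
m^t_{v\to c}=z_v+\sum_{c'\ni v,\ c'\ne c}m^{t-1}_{c'\to v},\qquad
m^t_{c\to v}=2\artanh\prod_{u\in c\setminus v}\tanh\frac{m^t_{u\to c}}2 .
\end{equation}
It decides by the sign of the belief $\lambda^t_v=z_v+\sum_{c\ni v}m^t_{c\to v}$. A row of weight one sends $+\infty$, as is usual for a known bit. By induction, $-\infty$ never occurs.

Multiplying the inputs by the signs of a codeword multiplies every message and belief at $v$ by $(-1)^{b_v}$. We may therefore run the decoder on $z$, and it is correct when all beliefs are positive.

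If at most $w$ of the inputs to the second rule in (\ref{eq:spa}) are finite, where $w\geq 1$, and the minima below are over $u\in c\setminus v$, then
\begin{align}
|m_{c\to v}|&\le\min_u|m_{u\to c}|,\label{eq:i1}\\
m_{c\to v}&\ge\min\{0,\min_u m_{u\to c}\},\label{eq:i2}\\
m_{c\to v}&\ge\min_u m_{u\to c}-\ln w.\label{eq:i3}
\end{align}
The first two are immediate. The third follows from $e^{-m_{c\to v}}\le\sum_ue^{-m_{u\to c}}$, which is obtained by iterating the identity $e^{-m}=(e^{-x}+e^{-y})/(1+e^{-x-y})$ for two inputs $x,y$.

\begin{defn}
The capacity $\bC^{\SP}(W)$, for a given mapper and demapper, is the supremum of the rates at which some sequence of matrices and iteration counts has vanishing codeword error probability.
\end{defn}

\subsection{The channel seen by the decoder}

Let $\Wh$ be the memoryless channel with input $b\in\{0,1\}^L$ and output $((-1)^{b_j}Z_j)_{j\le L}$. Translating the input acts on the output by a bijection, so by concavity the uniform input attains its Shannon capacity. Given the output, specifying the input amounts to specifying $\sgn Z$ and the bits at the positions where $Z_j=0$. Hence
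\begin{equation}\label{eq:Chat}
\bC(\Wh)=L-\EE\,\#\{j:Z_j=0\}-H\big(\sgn Z\,\big|\,|Z|\big).
\end{equation}

\section{The Coding Scheme}\label{sec:scheme}

Regard the rows of $\bH$ as monomials, and let $F(x)=\sum_cx^c$. If every individual message is very small, then (\ref{eq:spa}) is close to the recursion $\lambda^t=z+2\nabla F(\tanh(\lambda^{t-1}/2))$. We first show that such a recursion can decode a good code for $\Wh$ if $F$ may have negative coefficients and may change with time. We then obtain both of these freedoms from a fixed binary matrix.

The code has \emph{data bits}, which fill whole channel symbols, and \emph{auxiliary bits}, which are zero in every codeword. Each auxiliary bit is sent on level 1 of a symbol of its own. The other $L-1$ bits of that symbol are fixed by weight-one rows and play no further part. The auxiliary inputs $z_v$ are thus independent copies of $Z_1$, independent of the data inputs.

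\subsection{The inner code}

\begin{lem}\label{lem:inner}
Let $0<R'<\bC(\Wh)$ and $0<\delta<1$. There exist
\begin{itemize}
\item a multiple $k$ of $L$, and a linear code $\C_0\subseteq\{0,1\}^k$ of dimension at least $kR'/L$,
\item pairs $(h_i,\sigma_i)\in\C_0^\perp\times\mathbb Q$ for $i=1,\dots,I$, and a number $\gamma>0$,
\item multilinear polynomials $\phi_h$, $h\in\C_0^\perp$, in $I$ variables and with rational coefficients,
\end{itemize}
with the following property. Let $z$ consist of $k/L$ independent copies of $Z$, let $\theta=\tanh(z/2)$, and let $s_i=\sgn(\theta^{h_i}-\sigma_i)$. Then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:inner}
|\theta^{h_i}-\sigma_i|\ge\gamma\quad\text{for all }i,\qquad
\sum_{h\in\C_0^\perp}\phi_h(s)\,\partial_v\theta^h\ge\frac12\quad\text{for all }v.
\end{equation}
\end{lem}

\begin{IEEEproof}
Take $R'<R''<\bC(\Wh)$ and let $O=\{v:z_v=0\}$. Let $\mathcal T$ be the set of $z$ for which
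\[
\#O-\log\Pr(\sgn z\mid |z|)\le k(1-R''/L).
\]
By (\ref{eq:Chat}) and the law of large numbers, $\Pr(\mathcal T)\to1$ as $k\to\infty$. For $z\in\mathcal T$, at most $2^{k(1-R''/L)}$ words $b$ have $(-1)^bz\in\mathcal T$, and at most $k^22^{k(1-R''/L)}$ words have fewer than three ones outside $O$. Define $\C_0$ by $\lfloor k(1-R'/L)\rfloor$ independent uniform parity checks. Let $\mathcal G$ be the set of $z\in\mathcal T$ for which no nonzero codeword is of either kind. By the union bound we can fix $k$ and $\C_0$ with $\Pr(\mathcal G)\ge1-\delta/4$.

Let $z\in\mathcal G$, and let $\D=\{h\in\C_0^\perp:\theta^h\ne0\}$. These are the dual codewords that vanish on $O$. They form the dual of the code obtained by puncturing $\C_0$ on $O$, and that code has no words of weight one or two. By orthogonality of characters,
\begin{equation}\label{eq:orth}
-\frac2{\#\D}\sum_{h\in\D}(-1)^{h_v}h_u=\mathbf 1\{u=v\},\qquad u,v\notin O .
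\end{equation}
This has two consequences.

First, the map $\xi(z)=(\theta^h)_{h\in\C_0^\perp}$ is injective on $\mathcal G$. Indeed, $\xi$ determines $\D$, and $O$ is the set of common zeros of the words of $\D$. Applying (\ref{eq:orth}) to $\ln|\theta^h|=\sum_{u\in h}\ln|\theta_u|$ recovers $|z|$. The signs of $\xi$ then determine $z$ up to multiplication by $(-1)^b$ with $b\in\C_0$, and only one such vector is in $\mathcal T$.

Second, the gradients $\nabla\theta^h$ span $\mathbb R^k$. For $h\in\D$ the gradient has entries $\theta^hh_v/\theta_v$ outside $O$ and vanishes on $O$. By (\ref{eq:orth}), these gradients span the coordinates outside $O$. No nonzero codeword is supported in $O$, so each $v\in O$ has a dual codeword $h$ with $h\cap O=\{v\}$. Its gradient is a nonzero multiple of the $v$th unit vector.

Take the minimum-norm solution of $\sum_h\phi_h\nabla\theta^h=(1,\dots,1)$. On $\mathcal G$ it is a measurable function of $\xi$. Any measurable function of $\xi$ can be approximated in probability by a rational-valued function that is constant on the cells of a finite rectangular grid, whose walls have probability zero. Since $|\partial_v\theta^h|\le1$, such an approximation satisfies the second part of (\ref{eq:inner}) with probability at least $1-3\delta/8$.

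Choose $\gamma$ so that $\xi$ is at distance at least $2\gamma$ from all the walls with probability at least $1-\delta/8$. Move each wall by less than $\gamma$ to a rational position $\{\xi_{h_i}=\sigma_i\}$. On the events just described, the vector $s$ identifies the cell. Finally, every rational-valued function on $\{\pm1\}^I$ is a multilinear polynomial with rational coefficients.
\end{IEEEproof}

\subsection{A time-varying decoding recursion}

A \emph{processor} consists of $K$ blocks of $k$ data bits, and $2I$ auxiliary bits $u_i,u_i'$ called \emph{registers}. The blocks use the registers in turn, so the rate loss is small when $K$ is large. With $x^h$ taken over the bits of block $j$, define
\begin{align*}
\mathrm{Read}_j&=\sum_ix_{u_i}(x^{h_i}-\sigma_i),&
\mathrm{Copy}&=\sum_ix_{u_i}x_{u_i'},\\
\mathrm{Write}_j&=\sum_{h\in\C_0^\perp}\phi_h(x_{u_1'},\dots,x_{u_I'})\,x^h,&
\mathrm{Hold}_j&=\sum_{h\in\C_0^\perp\setminus\{0\}}x^h .
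\end{align*}
Let $T=3K+1$. For $j=1,\dots,K$, schedule $\mathrm{Read}_j$ at time $3j-1$, $\mathrm{Copy}$ at time $3j$, $\mathrm{Write}_j$ at time $3j+1$, and $\mathrm{Hold}_j$ at all later times up to $T$. Let $F_t$ be $\omega$ times the sum of the polynomials scheduled at time $t$, where $\omega$ is a positive integer. In particular $F_1=0$. Each $F_t$ is multilinear, and the data bits of each of its monomials form a dual codeword of one block.

Choose $a_0$ so that, with probability at least $1-\delta/2$, we have $|z_v|\le a_0$ on a given block and on all the registers. A block is \emph{decodable} if this event and (\ref{eq:inner}) both hold. This has probability at least $1-\delta$.

\begin{lem}\label{lem:program}
For every $\ell>0$ there are $\omega$ and $\eta>0$ such that all $F_t$ have integer coefficients and the following holds. Suppose that real vectors $\lambda^0,\dots,\lambda^T$ on the bits of a processor satisfy
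\begin{equation}\label{eq:rec}
\big|\lambda^t_v-z_v-2\,\partial_vF_t\big(\tanh(\lambda^{t-1}/2)\big)\big|\le\eta
\qquad\text{for all }v\text{ and }1\le t\le T .
\end{equation}
Then $\lambda_v^T\ge\ell$ for every bit $v$ of every decodable block.
\end{lem}

\begin{IEEEproof}
Take $\eta\le\min\{1,\gamma/k\}$ small, and let $\omega\ge2\ell$ be a large multiple of all the denominators. Suppose that block $j$ is decodable. Its bits do not appear in $F_{3j-2}$ or $F_{3j}$, so at those two times its values $\lambda_v$ are within $\eta$ of $z_v$.

At time $3j-1$, the value at register $u_i$ has sign $s_i$ and magnitude at least $\omega\gamma-a_0-1$. For large $\omega$, the value at $u_i'$ at time $3j$ then has sign $s_i$ and magnitude at least $\omega-a_0-1$.

At time $3j+1$, the derivative $\partial_v\mathrm{Write}_j$ is therefore evaluated at a point that tends to $(s,\theta)$, uniformly, as $\omega\to\infty$ and $\eta\to0$. By (\ref{eq:inner}) and uniform continuity on the cube, it is at least $1/3$ for each $v$ in the block. Hence $\lambda_v^{3j+1}\ge2\omega/3-a_0-1\ge\omega/2$.

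From then on the block appears only in $\mathrm{Hold}_j$. By (\ref{eq:inner}), every $v$ belongs to some dual codeword. If all the values in the block are at least $\omega/2$, the next ones are at least $2\omega\tanh(\omega/4)^k-a_0-1\ge\omega/2$.
\end{IEEEproof}

\subsection{Negative coefficients}

A row can be included many times, but it cannot be subtracted. The next lemma uses channel noise to produce the constants $+1$ and $-1$ from polynomials with nonnegative coefficients. Property (\ref{eq:nu1}) makes these constants insensitive to the messages that flow back into their bits. Property (\ref{eq:nu2}) keeps each individual message small.

\begin{lem}\label{lem:nu}
There is a positive integer $p$, depending only on the law of $Z_1$, with the following property. For every large integer $q$ there are multilinear polynomials $\nu^+,\nu^-$ on a common set of at most $q^p$ variables. Their coefficients are nonnegative integers whose sum is at most $\exp(q^p)$. Let $\theta$ have independent entries distributed as $\tanh(Z_1/2)$, and put $r=q^{-p}$ and $\bar\theta_u=|\theta_u|+r$. With probability tending to one as $q\to\infty$,
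\begin{align}
|\nu^\pm(x)\mp1|&\le2^{-q}\quad\text{whenever }\|x-\theta\|_\infty\le r,\label{eq:nu1}\\
\nu^\pm\big((\bar\theta_u^{\,2})_u\big)&\le2^{-q}.\label{eq:nu2}
\end{align}
\end{lem}

The proof is given in Appendix \ref{app:nu}.

\subsection{Timing and the parity-check matrix}

A \emph{delay line} of length $\tau$ consists of auxiliary bits $v_1,\dots,v_\tau$ and the rows $\{v_1\},\{v_1,v_2\},\dots,\{v_{\tau-1},v_\tau\}$. Only its \emph{tip} $v_\tau$ will belong to other rows. By (\ref{eq:spa}), the message from the line to its tip at iteration $t$ is $z_{v_{\tau-1}}+\dots+z_{v_{\tau-t}}$ for $t<\tau$, and is $+\infty$ for $t\ge\tau$. This is unaffected by the rest of the matrix.

Let $d$ be a perfect square that divides $K$, and let
\begin{equation}\label{eq:scales}
\Delta=\exp(q^{p+1}),\qquad N=\lceil\exp(q^{p+2})\rceil,\qquad g=q^{p+3},\qquad P=q^{p+4}.
\end{equation}
The code is made of $U$ \emph{units}. Each unit contains:
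\begin{itemize}
\item $P$ processors;
\item a \emph{pool} of auxiliary bits, one for each variable of $\nu^\pm$;
\item \emph{gates} $G_1,\dots,G_T$, where $G_\tau$ is the set of tips of $g$ delay lines of length $\tau$;
\item a \emph{limiter}, which is the tip of one delay line of length $T+1$.
\end{itemize}
There are $\nb=UPKk$ data bits in total. The \emph{outer graph} is a simple bipartite graph between these bits and $\nb/d$ \emph{outer checks}, in which bits have degree $d$ and checks have degree $d^2$. We assign $PKk/d$ outer checks to each unit.

Write the sum of $F_t-F_{t-1}$ over the processors of a unit as $F_t^+-F_t^-$, by separating the positive coefficients from the negative ones. The rows of $\bH$ that belong to the unit are the following.
\begin{enumerate}
\item The rows of its delay lines.
\item \emph{Program rows}: the monomials of
\begin{equation}\label{eq:rows}
\sum_{t=2}^Tx^{G_{t-1}}\big(\nu^+F_t^++\nu^-F_t^-\big),
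\end{equation}
each repeated as many times as its coefficient.
\item The row $\{u\}\cup G_T$, for every register or pool bit $u$.
\item \emph{Outer rows}: for each outer check of the unit, $N$ copies of the row formed by the data bits of the check, the gate $G_T$ and the limiter.
\end{enumerate}
The rows of types 1 and 3 force the auxiliary bits to zero. The program rows are then satisfied whenever every block is in $\C_0$. Therefore
\begin{equation}\label{eq:dim}
\dim\ker\bH\ge\nb\,(R'/L-1/d).
\end{equation}

In the estimates below $q\to\infty$, while $d$, the inner code, $K$ and $\omega$ are fixed. The estimates are uniform in $U$ and in the outer graph. Every row has weight at most $w=\poly(q)$. For large $q$, a unit has at most $\Delta$ rows of types 1--3, and $P(2I+o(1))$ auxiliary bits.

\subsection{Model equivalence}

Choose $a_1$ so that a sum of $T$ independent copies of $|Z_1|$ is at most $a_1$ with probability at least $3/4$. A gate is \emph{sound} if $\sum|z_v|\le a_1$ on at least half of its delay lines. By Hoeffding's inequality, this fails with probability at most $e^{-g/8}$.

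A row of type 2, 3 or 4 that contains $G_\tau$ is called \emph{closed} at the iterations $t\le\tau$ and \emph{open} afterwards. The gate sends $+\infty$ to an open row, so it contributes the factor 1 to (\ref{eq:spa}).

\begin{lem}\label{lem:gate}
Let $q$ be large and let $G_\tau$ be sound. At each iteration $t\le\tau$, the messages sent by all the closed rows containing $G_\tau$ have total absolute value at most $2^{-q}$.
\end{lem}

\begin{IEEEproof}
We use induction on $t$. By the bound at iteration $t-1$, at least $g/2$ tips send messages of magnitude at most $a_1+1$ to these rows at iteration $t$. Each outgoing message then has magnitude at most
\[
2\artanh\Big[\tanh\big((a_1+1)/2\big)^{g/2-1}\Big]=\exp(-\Omega(q^{p+3})).
\]
There are only $\exp(O(q^{p+2}))$ such messages.
\end{IEEEproof}

A unit is \emph{sound} if its own gates are sound, and so is the gate of every outer row that meets its data bits. It is \emph{good} if, in addition, its pool satisfies (\ref{eq:nu1}) and (\ref{eq:nu2}) with $\theta=\tanh(z/2)$. Only $\poly(q)$ gates are involved, so
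\begin{equation}\label{eq:sound}
\Pr(\text{a given unit is not sound})\le\poly(q)\,e^{-g/8},\qquad
\Pr(\text{a given unit is good})\to1 .
\end{equation}

\begin{theorem}\label{thm:equiv}
For all large $q$, the sum-product beliefs on every processor of a good unit satisfy (\ref{eq:rec}) with $\eta=2^{-q/2}$.
\end{theorem}

\begin{IEEEproof}
For a program row $c$, let $y_c$ be the product of $\bar\theta_u$ over its pool bits. The coefficients of all the $F_t^\pm$ sum to $O(P)$. Counting the rows with their repetitions, (\ref{eq:nu2}) gives
\begin{equation}\label{eq:ysum}
\sum_cy_c^2\le\poly(q)\,2^{-q}.
\end{equation}
In particular $4y_c/r\le r$ for large $q$. Along with (\ref{eq:rec}), we prove by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
|\lambda_u^t-z_u|\le r\ \text{ for pool bits }u,\qquad
|m^t_{c\to v}|\le4y_c/r\ \text{ for program rows }c\text{ and }v\in c.
\end{equation}
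This is clear for $t=0$. Assume it for $t-1$, and put $x=\tanh(\lambda^{t-1}/2)$.

\emph{Size of the messages:} The function $\tanh(\cdot/2)$ is $\frac12$-Lipschitz. For a pool bit $u$ we thus have $|x_u-\theta_u|\le r/2$. Also $|m^t_{u\to c}-z_u|\le2r$ for a program row $c$, so $|\tanh(m^t_{u\to c}/2)|\le\bar\theta_u$. All the other factors in (\ref{eq:spa}) have magnitude at most one. Omitting one pool factor increases the bound by at most $1/r$, since $\bar\theta_u\ge r$. The product in (\ref{eq:spa}) therefore has magnitude at most $y_c/r$, which proves the second part of (\ref{eq:ind}).

\emph{Open rows:} For an open program row, replace the factors $\tanh(m^t_{u\to c}/2)$ by $x_u$, one at a time. The gate factors do not change. Any other factor changes by at most $|m^{t-1}_{c\to u}|/2\le2y_c/r$, and the product of the remaining factors has magnitude at most $y_c/r^2$. Together with $|\artanh y-y|\le|y|^3$ for $|y|\le1/2$, this yields
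\[
\big|m^t_{c\to v}-2x^{c\setminus v}\big|\le6w\,y_c^2/r^3 .
\]
By (\ref{eq:ysum}), these errors sum to at most $\poly(q)2^{-q}$.

\emph{Beliefs:} All the other rows that contain a data, register or pool bit of the unit are closed. By Lemma \ref{lem:gate} they contribute at most $\poly(q)2^{-q}$. The open rows are the terms of (\ref{eq:rows}) with index at most $t$. For every such bit $v$ we get
\begin{equation}\label{eq:mf}
\big|\lambda^t_v-z_v-2\,\partial_v\Phi_t(x)\big|\le\poly(q)\,2^{-q},\qquad
\Phi_t=\sum_{t'=2}^t\big(\nu^+F_{t'}^++\nu^-F_{t'}^-\big).
\end{equation}
If $v$ is a data or register bit, (\ref{eq:nu1}) allows us to replace $\nu^\pm$ by $\pm1$ at a further cost of $O(2^{-q})$. The sum telescopes, and (\ref{eq:rec}) follows.

If $v$ is a pool bit, moving $x_v$ by $\pm r/2$ keeps the pool vector inside the box of (\ref{eq:nu1}). Since $\nu^\pm$ is affine in $x_v$, we have $|\partial_v\nu^\pm(x)|\le2^{1-q}/r$. Then (\ref{eq:mf}) gives $|\lambda_v^t-z_v|\le\poly(q)2^{-q}\le r$, which completes the induction.
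\end{IEEEproof}

\section{Information Theoretical Analysis}\label{sec:it}

After $T$ iterations most of the blocks have large positive beliefs. The others may have wrong beliefs of far greater magnitude, and the program rows remain active forever. We now show that the outer rows overcome both effects.

\subsection{The outer graph}

We use the following standard fact. For every $d\ge3$ there is $\alpha\in(0,1)$ such that, for all large multiples $\nb$ of $d$, some simple bipartite graph with $\nb$ bits of degree $d$ and checks of degree $d^2$ satisfies
\begin{equation}\label{eq:exp}
\text{every set $S$ of at most $\alpha\nb$ bits meets at least $(d-2)\,\#S$ checks.}
\end{equation}
Indeed, a random graph with these degrees satisfies (\ref{eq:exp}) with probability tending to one \cite[Ch.~8]{RU}, and it is simple with probability bounded away from zero \cite{BBK}. We take such a graph as the outer graph.

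For a vector $f\ge0$ on the data bits, define
\[
(Mf)_v=\frac1d\sum_{c\ni v}\ \max_{u\in c\setminus v}f_u ,
\]
where $c$ ranges over the outer checks of $v$.

\begin{lem}\label{lem:M}
If the perfect square $d$ is large enough, then $\|Mf\|_8\le\|f\|_8/16$ for every $f\ge0$ with at most $\alpha\nb/2$ nonzero entries.
\end{lem}

The proof is given in Appendix \ref{app:M}. Put $\eps_0=(\alpha/2)^{1/8}/8$.

\subsection{Error probability analysis}

The outer rows open at iteration $T+1$. At that iteration the limiters still send finite values, which cap the right and the wrong messages at a common scale. Let $S$ denote the sum of the $T+1$ inputs on the delay line of a limiter, and let $\ell=\EE S=(T+1)\EE Z_1$. We take $K$ so large that
\begin{equation}\label{eq:K}
\Pr(S<\ell/2)\le\delta,\qquad \ell/2-1-\ln d^2\ge\ell/3,
\end{equation}
and we use this $\ell$ in Lemma \ref{lem:program}.

For a data bit $v$, let $\beta_v^t$ be the smallest of $\lambda_v^t$ and the messages $m^{t+1}_{v\to c}$. Thus $\beta_v^t$ is $z_v$ plus the incoming messages of iteration $t$, with at most one of them omitted. Define
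\[
\ell_0=(Nd-1)\ell/3,\qquad f^{(0)}_v=\big(1-\beta_v^{T+1}/\ell_0\big)^+ .
\]

\begin{lem}\label{lem:start}
Let $C_Z=1+6(\|Z_1\|_{L^{16}}+1)/\EE Z_1$. For every data bit $v$,
\[
\|f^{(0)}_v\|_{L^{16}}\le\exp(O(q^{p+2})),\qquad
\|f^{(0)}_v\|_{L^8}\le C_Z\,(2d^3\delta)^{1/16}+o(1).
\]
\end{lem}

\begin{IEEEproof}
All column weights are at most some $\Delta'=\exp(O(q^{p+2}))$. The value $\beta_v^{T+1}$ depends on at most $(\Delta'w+1)^{T+1}$ inputs. By repeated use of (\ref{eq:i2}), its negative part is at most $(\Delta'+1)^{T+1}$ times the largest magnitude among those inputs. This proves the first bound.

Let $E$ be the event that the unit of $v$ is sound. By the first bound, (\ref{eq:sound}) and the Cauchy--Schwarz inequality, $\|f^{(0)}_v\mathbf 1_{E^c}\|_{L^8}=o(1)$, since $g=q^{p+3}$.

Assume $E$, and let $\zeta$ be the largest $|z_u|$ in the unit. Up to iteration $T$, the outer rows deliver a total magnitude of at most 1 to each bit of the unit, by Lemma \ref{lem:gate}. Let $e_t$ be the largest negative part of a message sent by a bit of the unit at iteration $t$. Then $e_1\le\zeta$, and (\ref{eq:i2}) gives $e_{t+1}\le\zeta+1+\Delta e_t$ for $t\le T$. Hence $z_v$ and the program rows together contribute at least $-\ell_0\Xi$ to $\beta_v^{T+1}$, where
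\[
\Xi=(\zeta+1)(\Delta+1)^{T+1}/\ell_0 .
\]
Since $\|\zeta\|_{L^8}\le\poly(q)$, the choice (\ref{eq:scales}) gives $\|\Xi\|_{L^8}=o(1)$.

For an outer check $c\ni v$, let $S_c$ be the sum on the delay line of its limiter. On $E$, the limiter sends a value within 1 of $S_c$ at iteration $T+1$, again by Lemma \ref{lem:gate}. By (\ref{eq:i1}), each of the $N$ rows of this check then sends $v$ a message of magnitude at most $|S_c|+1$.

Let $\Gamma$ be the event that all $d$ sums $S_c$ are at least $\ell/2$, and that every data bit sharing an outer check with $v$ lies in a decodable block of a good unit. Then $\Pr(\Gamma^c)\le2d^3\delta+o(1)$. On $E\cap\Gamma$, those data bits send messages of at least $\ell-1$ to the outer rows, by Theorem \ref{thm:equiv} and Lemmas \ref{lem:program} and \ref{lem:gate}. By (\ref{eq:i3}) and (\ref{eq:K}), all the $Nd$ outer messages to $v$ are then at least $\ell/3$. Thus, on $E$,
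\[
f_v^{(0)}\le\Xi+\mathbf 1_{\Gamma^c}\Big(1+\frac N{\ell_0}\sum_{c\ni v}(|S_c|+1)\Big).
\]
The expression in parentheses has $L^{16}$ norm at most $C_Z$. The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

The constant $C_Z$ depends only on the law of $Z_1$. We can therefore choose $\delta$ before the inner code and $K$, so that
\begin{equation}\label{eq:delta}
C_Z\,(2d^3\delta)^{1/16}\le\eps_0/3 .
\end{equation}

The remaining step is deterministic. In the next lemma, vector norms are taken over the data bits, and $a_2=2\max_j\|Z_j\|_{L^8}$.

\begin{lem}\label{lem:finish}
Let $q$ be large. If $\|f^{(0)}\|_8\le\eps_0\nb^{1/8}$ and $\|z\|_8\le a_2\nb^{1/8}$, then all the beliefs are positive at every iteration $t\ge T+1+\frac18\log\nb$.
\end{lem}

\begin{IEEEproof}
From iteration $T+1$ on, every auxiliary bit receives $+\infty$ from a row of type 1 or 3. From iteration $T+2$ on, it therefore sends $+\infty$ to all its program rows and outer rows, and only the data bits of those rows matter.

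Let $\ell_{j+1}=(Nd-1)\ell_j/2$. We show by induction that there are vectors $f^{(j)}\ge0$ with
\begin{equation}\label{eq:fj}
\beta_v^{T+1+j}\ge\ell_j\big(1-f_v^{(j)}\big),\qquad\|f^{(j)}\|_8\le2^{-j}\eps_0\nb^{1/8}.
\end{equation}
This holds for $j=0$. Assume it for $j$, write $f=f^{(j)}$, and let $\hat f_v$ be the maximum of $f$ over the block of $v$. Apply (\ref{eq:i3}) to the $Nd$ outer rows of $v$, and (\ref{eq:i2}) to its at most $\Delta$ program rows. Allowing for one omitted row, we obtain
\[
\beta_v^{T+2+j}\ge(Nd-1)\ell_j-Nd\ln w-Nd\,\ell_j(Mf)_v-\Delta\ell_j\hat f_v-|z_v| .
\]
We have $Nd\,\ell_j\le4\ell_{j+1}$, and $Nd\ln w\le\ell_{j+1}/2$ for large $q$. Also $Mf\le M(f-\frac18)^++\frac18$. The first part of (\ref{eq:fj}) thus holds for $j+1$ with
\[
f^{(j+1)}=4M\big(f-\tfrac18\big)^++\frac{4\Delta}N\hat f+\frac{|z|}{\ell_{j+1}} .
\]
The vector $(f-\frac18)^+$ has at most $(8\|f\|_8)^8\le\alpha\nb/2$ nonzero entries, so Lemma \ref{lem:M} applies to it. Since $\|\hat f\|_8\le k\|f\|_8$,
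\[
\|f^{(j+1)}\|_8\le\Big(\frac14+\frac{4k\Delta}N\Big)\|f\|_8+\frac{a_2\nb^{1/8}}{\ell_{j+1}} .
\]
For large $q$ the factor in parentheses is at most $1/3$, and $a_2/\ell_{j+1}\le2^{-j}\eps_0/6$ for all $j$. This proves (\ref{eq:fj}). When $j\ge\frac18\log\nb$, every entry of $f^{(j)}$ is below one, so every data belief is positive.
\end{IEEEproof}

\subsection{Capacity}

\begin{theorem}\label{thm:cap}
For every memoryless channel, mapper and regular demapper, the capacity of dithered BICM under sum-product decoding is
\begin{equation}\label{eq:main}
\bC^{\SP}(W)=\bC(\Wh)=L-\EE\,\#\{j:Z_j=0\}-H\big(\sgn Z\,\big|\,|Z|\big).
\end{equation}
Moreover, for every $0<R<\bC(\Wh)$ there are a constant $t_0$ and a sequence of matrices, with $n\to\infty$, rate at least $R$ and bounded row and column weights, with the following property. With probability $1-O(1/n)$, all the decisions are correct at every iteration $t\ge t_0+\log n$. If the demapper is bounded, this probability is $1-e^{-\Omega(n)}$.
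\end{theorem}

\begin{IEEEproof}
\emph{Achievability:} Take $R<R'<\bC(\Wh)$, and choose the parameters in the following order.
\begin{enumerate}
\item Choose $d$ so that Lemma \ref{lem:M} holds and $R'-L/d>R$. This fixes $\alpha$ and $\eps_0$.
\item Choose $\delta$ by (\ref{eq:delta}), and then $k$, $\C_0$ and $I$ by Lemma \ref{lem:inner}.
\item Choose a multiple $K$ of $d$ that satisfies (\ref{eq:K}) and
\begin{equation}\label{eq:rate}
\frac{R'-L/d}{1+L(2I+1)/(Kk)}>R .
\end{equation}
\item Choose $\omega$ and $\eta$ by Lemma \ref{lem:program}.
\item Choose $q$ so large that $2^{-q/2}\le\eta$, all the preceding estimates apply, and $\|f_v^{(0)}\|_{L^8}\le\eps_0/2$.
\end{enumerate}
Now let $U\to\infty$. The row and column weights remain bounded. A unit occupies at most $PKk/L+P(2I+1)$ channel uses, so the rate exceeds $R$ by (\ref{eq:dim}) and (\ref{eq:rate}).

The variables $(f_v^{(0)})^8$ have mean at most $(\eps_0/2)^8$, and bounded variance by Lemma \ref{lem:start}. Each depends on a bounded number of channel uses, and each channel use affects a bounded number of them. Their sum therefore has variance $O(n)$. The same is true of $\sum_v z_v^8$. By Chebyshev's inequality, the hypotheses of Lemma \ref{lem:finish} hold with probability $1-O(1/n)$.

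If the demapper is bounded, then all these summands are bounded, by the first paragraph of the proof of Lemma \ref{lem:start}. The bounded differences inequality then gives probability $1-e^{-\Omega(n)}$.

\emph{Converse:} The decoder observes the output of $n$ independent uses of $\Wh$. By the channel coding converse, no rate above $\bC(\Wh)$ is achievable. This argument applies to any code, any interleaver and any algorithm that operates on the decoder inputs.
\end{IEEEproof}

The right side of (\ref{eq:main}) does not change if the nonzero magnitudes at each level are replaced by an injective positive function of themselves. As long as the demapper remains regular, such a miscalibration of the LLRs costs no capacity.

\section{The AWGN and Fading Channels}\label{sec:ex}

Gray mapping here means the binary reflected Gray code on equally spaced, symmetric PAM, used separately on the two axes of square QAM. The first bit on an axis gives the sign, and flipping it negates the coordinate. The second bit separates the inner half of the points from the outer half.

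\begin{theorem}\label{thm:qam}
Consider Gray mapping with at least four points per axis, at any finite positive SNR. Then
\[
\bC^{\SP}(W)=\bC(W)>\bC^{\BICM}(W)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] PAM or square QAM over the AWGN channel, with exact or max-log LLRs.
\item[(b)] Square QAM with exact LLRs over a memoryless fading channel with Gaussian noise, where the fading coefficient is known to the demapper and its amplitude $A>0$ has $\EE A^{32}<\infty$. This includes Rayleigh fading.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
After the phase is removed, each axis has the form $y=Ax+\text{noise}$, with standard Gaussian noise. In case (a), $A$ is a constant. With a suitable sign convention, the LLR $\Lambda_1$ of the sign bit is an odd, strictly increasing function of $y$. The other LLRs of the axis are even functions.

All the LLRs are $O(A|y|+A^2)$, and the sign bit has $\EE Z_1>0$ and $\Pr(Z_1<0)>0$. The demapper is therefore regular. The LLRs are also nonzero almost surely: the exact ones are analytic in $y$ and not identically zero, and the max-log ones are piecewise linear with nonzero slopes. Consequently
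\[
\bC(W)=L-H(\sgn Z\mid Y),\qquad \bC^{\SP}(W)=L-H\big(\sgn Z\,\big|\,|Z|\big).
\]
Negating $y$ on an axis and flipping its sign bit preserves both the joint law and $Z$. The law of $\sgn Z$ given $Y$ thus depends only on $A$ and on the values $|y|$ on the axes. It suffices to show that $|Z|$ determines these quantities almost surely. Given $A$, the value $|\Lambda_1|$ determines $|y|$. This proves the equality in case (a).

In case (b) we must also recover $A$. On one axis put $u=\Lambda_1$, and write $\Lambda_2^2=\Psi_A(u)$. By the implicit function theorem, $\Psi$ is real analytic in $(A,u)\in(0,\infty)\times\mathbb R$, and it is even in $u$. Furthermore,
\[
\sqrt{\Psi_A(0)}=\ln\frac{\sum_{x\text{ inner}}e^{-A^2x^2/2}}{\sum_{x\text{ outer}}e^{-A^2x^2/2}}
\]
is strictly increasing in $A$. For $A\ne A'$, the function $\Psi_A-\Psi_{A'}$ therefore has only countably many zeros. In particular, for all but countably many $u$, the analytic function $A\mapsto\Psi_A(u)$ is nonconstant and has countable level sets.

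Let $u_1,u_2$ be the sign-bit LLRs on the two axes. Given $A$, they are independent and have densities. The vector $|Z|$ reveals $|u_1|$, $|u_2|$, $\Psi_A(u_1)$ and $\Psi_A(u_2)$. Given $A$ and $u_1$, almost surely only countably many $A'\ne A$ satisfy $\Psi_{A'}(u_1)=\Psi_A(u_1)$. Each of them satisfies $\Psi_{A'}(u_2)=\Psi_A(u_2)$ with conditional probability zero. Thus $|Z|$ determines $A$ almost surely.

It remains to prove the strict inequality. If $\bC^{\BICM}(W)=\bC(W)$, the label bits are conditionally independent given $Y$. On one axis, the function $b\mapsto Ay\mu(b)-A^2\mu(b)^2/2$ is then a sum of functions of single bits, for some $A$ and two different values of $y$. Hence both $\mu$ and $\mu^2$ are such sums. If $\mu(b)=\mu_0+\sum_j\mu_j(-1)^{b_j}$, the condition on $\mu^2$ forces $\mu_1\mu_2=0$. This contradicts the injectivity of $\mu$.
\end{IEEEproof}

When the output alphabet is finite, any regular demapper can be perturbed by an arbitrarily small amount so that its values are nonzero and $|\Lambda_1|$ is injective. It remains regular, and $|Z|$ then determines $Y$. For the perturbed demapper, Theorem \ref{thm:cap} gives $\bC^{\SP}(W)=\bC(W)$ with every mapper.

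\section{Discussion}\label{sec:disc}

We have determined the capacity of dithered BICM with a regular demapper and sum-product decoding. For Gray-mapped square QAM with exact LLRs over the AWGN and Rayleigh channels, it equals the coded modulation capacity. The PBICM scheme of \cite{IF} uses the same demapper and the same dither, and its capacity is $\bC^{\BICM}(W)$. On these channels, then, neither the reduction to one LLR per bit nor the binary update rules force a loss. The converse of \cite{IF} depends on keeping the bits of a symbol apart, and it does not extend to all finite interleavers.

We close with some comments on the scope of the result.
\begin{itemize}
\item For a fixed rate, decoding takes $O(n\log n)$ evaluations of the rules (\ref{eq:spa}). The constant is enormous, and the analysis assumes exact, unclipped messages and the flooding schedule. The matrix is designed for a known law of $Z$. We make no claim about the LDPC codes in current standards.
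\item The dither need not be random. By averaging, some fixed dither sequence has no larger average error probability, so a fixed coset of the code suffices.
\item The rows can be made distinct. Add $O(q^{p+2})$ auxiliary bits with weight-one rows to each unit, and append a different subset of them to each program row and outer row. These rows are all closed at the first iteration, and afterwards the new bits contribute the factor 1, so the proofs are unchanged.
\item Linear dependence among the rows is essential to our construction. We do not know whether matrices of full row rank can approach $\bC(\Wh)$.
\item On these matrices the sum-product algorithm is not being used to approximate the maximum-metric rule of \cite{Martinez}. For that rule, with dither, $\bC(\Wh)$ is only an upper bound.
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:nu}}\label{app:nu}

Let $\vartheta=\tanh(Z_1/2)$. It lies in $(-1,1)$ and takes both signs, so
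\[
0<\rho\triangleq\max\{|\EE\vartheta|,\EE\vartheta^2\}<\EE|\vartheta| .
\]
Fix $\kappa\in(1,2)$ so close to 1 that $\rho_\kappa\triangleq\EE|\vartheta|^\kappa>\rho$. Let $V$ be a product of $m$ independent copies of $\vartheta$.

\emph{Step 1: a factor that contracts.} Substituting $x\mapsto1/x$ on $(1,\infty)$ and expanding the logarithm gives
\[
\int_0^\infty\frac{\ln|1-x^2|}{x^{1+\kappa}}\,dx=\frac2{\kappa^2}-\sum_{j\ge1}\frac4{4j^2-\kappa^2}.
\]
The right side vanishes at $\kappa=1$ and is strictly decreasing in $\kappa$, so it is negative. For $s\in(0,1)$ define
\[
\varphi(x)=|1+x|^s-1-sx,\qquad c_\pm=\int_0^\infty\varphi(\pm x)\,x^{-1-\kappa}dx .
\]
By dominated convergence, $(c_++c_-)/s$ tends to the integral above as $s\to0$. Fix $s$ with $c_++c_-<0$.

Let $\psi(y)=\sum_{a\ge1}\varphi(ay)a^{-1-\kappa}$ for $|y|\le1$. For $y\ne0$, the ratio $\psi(y)/|y|^\kappa$ is a Riemann sum of mesh $|y|$ for $c_+$ or $c_-$, according to the sign of $y$. The integrand is continuous, and is dominated by a constant times the decreasing integrable function $\min\{x^{1-\kappa},x^{-\kappa}\}$. The ratio is therefore bounded, and it tends to $c_\pm$ as $y\to0^\pm$. For every $\eps>0$ it follows that
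\[
\Big|\psi(y)-\Big(\frac{c_++c_-}2+\frac{c_+-c_-}2\sgn y\Big)|y|^\kappa\Big|\le\eps|y|^\kappa+C_\eps y^2 .
\]
Both $\EE\vartheta^2$ and $\big|\EE[\sgn(\vartheta)|\vartheta|^\kappa]\big|$ are smaller than $\rho_\kappa$. Hence, as $m\to\infty$,
\[
\sum_{a\ge1}\frac{\EE\varphi(aV)}a\,a^{-\kappa}=\EE\psi(V)=\Big(\frac{c_++c_-}2+o(1)\Big)\rho_\kappa^m .
\]
Since $\sum_aa^{-\kappa}<\infty$, there is a constant $c_0>0$ such that for every large $m$ some positive integer $a$ has $\EE\varphi(aV)\le-c_0a\rho_\kappa^m$. Choose $m=O(\log q)$ with $c_0(\rho_\kappa/\rho)^m\ge q^2+1$. Using $|\EE V|\le\rho^m$, we obtain
\begin{equation}\label{eq:contract}
\EE|1+aV|^s\le1-q^2a\rho^m .
\end{equation}

\emph{Step 2: a polynomial close to $-1$.} The left side of (\ref{eq:contract}) is nonnegative, so $a\rho^m\le q^{-2}$. Put $J=\lfloor1/(8a\rho^m)\rfloor$. Then $1/16\le Ja\rho^m\le1/8$, and $a,J\le\rho^{-m}=\poly(q)$. Let $V_1(x),\dots,V_J(x)$ be the products over $J$ disjoint sets of $m$ variables, and let
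\[
\nu_0(x)=\prod_{j=1}^J\big(1+aV_j(x)\big)-1 .
\]
This polynomial is multilinear and has nonnegative integer coefficients.

Take $r=q^{-p}$ with $p$ a large constant. In the box $\|x-\theta\|_\infty\le r$ we have $|V_j(x)-V_j(\theta)|\le2mr$. For large $p$ we also have $(2amr)^s\le q^2a\rho^m/2$ and $(\rho+3r)^m\le2\rho^m$. By (\ref{eq:contract}), the subadditivity of $|\cdot|^s$ and independence,
\begin{align*}
\EE\sup_{\|x-\theta\|_\infty\le r}|\nu_0(x)+1|^s&\le\big(1-q^2a\rho^m/2\big)^J\le e^{-q^2/32},\\
\EE\,\nu_0\big((\bar\theta_u^{\,2})_u\big)&\le(1+2a\rho^m)^J-1\le e^{1/4}-1<1/3 .
\end{align*}

\emph{Step 3: amplification.} Take $q+1$ copies of $\nu_0$ on disjoint sets of variables. Form the product of the first $q$ copies and the product of all $q+1$. Let $\nu^+$ be the one with an even number of factors, and $\nu^-$ the other.

By Markov's inequality, (\ref{eq:nu2}) fails with probability at most $2(2/3)^q$. Except with probability at most $(q+1)3^qe^{-q^2/32}$, every copy is within $3^{-q}$ of $-1$ throughout the box, and this implies (\ref{eq:nu1}) for large $q$. There are $(q+1)Jm=\poly(q)$ variables, and the coefficients sum to at most $2(1+a)^{J(q+1)}=\exp(\poly(q))$. Neither quantity depends on $p$, so a large enough $p$ meets all the requirements.

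\section{Proof of Lemma \ref{lem:M}}\label{app:M}

Let $S$ be a nonempty set of at most $\alpha\nb/2$ bits. Let $S'$ be the set of bits $v$ that have at least $\sqrt d$ checks meeting $S\setminus\{v\}$. We claim that for $d>64$,
\begin{equation}\label{eq:Sprime}
\#S'\le8\,\#S/\sqrt d .
\end{equation}
Choose $S''\subseteq S'$ of size $\min\{\#S',\#S\}$, and let $X=S\cup S''$. By (\ref{eq:exp}), the sum of $\#(c\cap X)-1$ over the checks that meet $X$ is at most $2\,\#X$. Hence at most $4\,\#X\le8\,\#S$ edges join $X$ to checks that contain two or more of its bits. Each bit of $S''$ has at least $\sqrt d$ such edges. So $\#S''\le8\,\#S/\sqrt d<\#S$. This forces $S''=S'$ and proves (\ref{eq:Sprime}).

Among the $d$ numbers $\max_{u\in c\setminus v}f_u$, for $c\ni v$, let $Q_v$ be the $\sqrt d$-th largest and $Q^*_v$ the largest. Then $(Mf)_v\le Q_v+d^{-1/2}Q_v^*$. For $y\geq 0$ and $S=\{f>y\}$ we have $S'=\{Q>y\}$. Integrating (\ref{eq:Sprime}) against $8y^7dy$ gives $\|Q\|_8^8\le8d^{-1/2}\|f\|_8^8$. Each bit shares a check with at most $d^3$ others, so $\|Q^*\|_8^8\le d^3\|f\|_8^8$. Therefore
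\[
\|Mf\|_8\le\big(8^{1/8}d^{-1/16}+d^{-1/8}\big)\|f\|_8 ,
\]
and the factor is at most $1/16$ for large $d$.

\end{document}
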